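# When Snapshots Certify Eradication: Virus Spread over Time-Varying Undirected Contacts with a Directed Infrastructure Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider competing viruses that spread over an undirected, time-varying contact network and a fixed, possibly directed, infrastructure network. We ask which infrastructures guarantee that a virus dies out whenever its frozen-time reproduction number $R(t)$ stays uniformly below one. Let $G(s)$ be the person-to-person transfer matrix of the infrastructure. 1) The guarantee holds if $G(0)$ is symmetric and $G(0)-G(s)$ is positive real. 2) This condition is also necessary, provided there are at least four individuals and a rank condition holds (for instance, more than twice as many individuals as resources). Both statements hold in continuous time, and in discrete time for sufficiently small sampling periods. 3) If $G(0)\le\chi G(0)^\top$ entrywise, and the healing rates are constant or vary by a common factor, then $\sup_tR(t)<2\sqrt\chi/(1+\sqrt\chi)^2$ implies eradication. No larger constant works for this class. In particular, when $G(0)$ is only known to be symmetric, the threshold is $1/2$.

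## 1. Introduction

Many pathogens travel both through personal contact and through shared infrastructure, such as water systems and public transit. Contacts are mutual and change from hour to hour. Infrastructure is fixed, but it often carries a pathogen in one direction only, and with a delay.

The networked susceptible-infected-water-susceptible (SIWS) model describes both routes. It has been analyzed with one shared resource (Janson et al., 2020), with a network of resources (Paré et al., 2021; Caiza et al., 2026), and in discrete time (Cui et al., 2024). With constant parameters, a virus dies out if its reproduction number is below one. With time-varying contacts, it is natural to require the same of every snapshot, uniformly in time. We call this the *snapshot test*.

Without infrastructure, the test is valid for undirected contacts (Paré et al., 2018). It fails for general positive systems and for directed contacts (Gurvits et al., 2007; Ait Rami et al., 2014). The work closest to ours is Gracy et al. (2023), which treats the SIWS model under slow variation (their Theorem 3) and under symmetry (their Theorem 2). The latter assumes homogeneous rates, symmetric contacts, and symmetric individual-resource interactions. Its proof also uses symmetry of the flows between resources, which is not a listed hypothesis and which fails for any one-way pipe.

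These results give sufficient conditions. We ask *which infrastructures make the snapshot test valid for all undirected contact schedules, and how far the test can be wrong for the others*. The paper makes the following contributions:

- The test is valid if the infrastructure is *passive*, a frequency-domain property that allows one-way flows (Theorem 1). The healing rates may be heterogeneous, and the contacts may vary arbitrarily fast. In discrete time we require a margin that vanishes with the sampling period.
- With at least four individuals, a virus without competitors can pass the test and still persist (Theorem 2) when:
  1. the static gain of the infrastructure is not symmetric; or
  2. the gain is symmetric, passivity fails, a rank condition holds, and the healing rate is large.

  Under the rank condition, passivity is therefore necessary and sufficient (Corollary 1).
- For healing rates that are constant or vary by a common factor, we find the optimal threshold that depends only on the asymmetry ratio of the static gain (Theorem 3).

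Section 5 also shows, with three individuals and two resources, that Theorem 2 of Gracy et al. (2023) is false without symmetry of the flows.

**Notations:** We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $\|\cdot\|$ for the Euclidean norm. The symbols $\le$ and $\ll$ denote entrywise weak and strict inequalities, and $\preccurlyeq$ denotes the semidefinite order. For a square matrix $A$, $\rho(A)$ is the spectral radius, $\lambda_{\max}(A)$ is the largest real part of an eigenvalue, and $\operatorname{He}A=(A+A^*)/2$. A matrix is Metzler if its off-diagonal entries are nonnegative. We use Perron–Frobenius theory freely (Berman and Plemmons, 1994).

## 2. Problem Formulation

We use the model of Gracy et al. (2023), with $m$ viruses, $n$ individuals, and $q$ resource nodes, and we keep the infrastructure constant. The infection probabilities $x^r\in\mathbb R^n$ and concentrations $w^r\in\mathbb R^q$ of virus $r$ obey

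$$
\begin{aligned}
\dot x^r&=-D^r(t)x^r+\Big(I-\sum_{\ell=1}^m\operatorname{diag}(x^\ell)\Big)\big(B^r(t)x^r+B_w^rw^r\big),\\
\dot w^r&=W^rw^r+C_w^rx^r,\qquad W^r:=A_w^r-D_w^r .
\end{aligned}\tag{1}
$$

Here $B^r$ contains the contact infection rates, $D^r$ and $D_w^r$ the healing rates, $A_w^r$ the flows between resources, $C_w^r$ the shedding rates, and $B_w^r$ the exposure rates. Put $z^r=(x^r,w^r)$, and let $F^r$ be the right-hand side of (1). The discrete-time model with sampling period $h$ is

$$
z^r(k+1)=z^r(k)+hF^r\big(kh,z^1(k),\dots,z^m(k)\big).\tag{2}
$$

We fix one virus and drop its superscript. The following assumptions hold throughout, for each virus.

**Assumption 1.** The matrices $B_w,C_w$ are nonnegative, $D_w$ is positive diagonal, and $A_w$ is Metzler with zero column sums, so that $W$ is Hurwitz. Every resource can be reached from some individual, i.e., $-W^{-1}C_w\mathbf 1\gg0$.

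**Assumption 2.** The *schedule* $(B(t),D(t))$ is bounded and piecewise continuous. The matrix $B(t)$ is symmetric and nonnegative, and $D(t)$ is diagonal with $\underline\delta:=\inf_{i,t}D_{ii}(t)>0$.

Let $\bar w$ be any fixed multiple, by a factor of at least one, of $-W^{-1}C_w\mathbf 1$. The state space $\mathcal D$ is defined by $x^\ell\ge0$, $\sum_\ell x^\ell\le\mathbf 1$, and $0\le w^\ell\le\bar w^\ell$. The next assumption concerns only (2), and it holds for all small $h$.

**Assumption 3.** For all $t$, we have $I+hW\ge0$, $hD(t)\le I$, and $h\sum_\ell(B^\ell(t)\mathbf 1+B_w^\ell\bar w^\ell)\le\mathbf 1$.

The linearizations of (1) and (2) at the healthy state are

$$
\dot z=J(t)z,\qquad z(k+1)=M_f(k)z(k),\tag{3}
$$

where

$$
J=\begin{bmatrix}B-D&B_w\\ C_w&W\end{bmatrix},\qquad M_f(k)=I+hJ(kh).
$$

Individuals experience the infrastructure through its kernel, transfer matrix, and static gain:

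$$
K(\tau)=B_we^{W\tau}C_w\ge0,\qquad G(s)=B_w(sI-W)^{-1}C_w,\qquad G_0=G(0)=\int_0^\infty K(\tau)\,d\tau .
$$

We write $(K*x)(t)=\int_0^\infty K(\tau)x(t-\tau)\,d\tau$. The discrete kernel is $K_j=hB_w(I+hW)^jC_w\ge0$. The column sums of $I+hW$ are below one, so $\sum_{j\ge0}K_j=G_0$. The *snapshot reproduction number* is

$$
R(t)=\rho\big(D(t)^{-1}(B(t)+G_0)\big),\qquad R^*=\sup_tR(t).
$$

**Lemma 1.** The set $\mathcal D$ is positively invariant for (1) and (2), and $z$ is bounded above by the solution of (3) with the same initial value. Moreover,

$$
R(t)<1\iff\lambda_{\max}(B(t)+G_0-D(t))<0\iff\lambda_{\max}(J(t))<0 .
$$

*Proof:* Since $W\bar w+C_w\mathbf 1\le0$, the vector field does not point outward on any face of $\mathcal D$. By Assumption 3, one step of (2) keeps $x^\ell$, $\mathbf 1-\sum_\ell x^\ell$, $w^\ell$, and $\bar w^\ell-w^\ell$ nonnegative. The upper bound holds because $F\le Jz$ on $\mathcal D$, $J$ is Metzler, and $M_f\ge0$.

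The first two conditions both say that $(B+G_0-D)x\ll0$ for some $x\gg0$. The third says that $Jz\ll0$ for some $z=(x,w)\gg0$. Given such a $z$, we have $w\ge-W^{-1}C_wx$, so its component $x$ is as required. Given such an $x$, take $w=-W^{-1}(C_wx+\epsilon\mathbf 1)$ with $\epsilon>0$ small. $\square$

**Remark 1.** We have $\rho(M_f(k))=1+h\lambda_{\max}(J(kh))$. Suppose the schedule is constant between sampling instants. Then, by Lemma 1 and compactness, $R^*<1$ is equivalent to the condition $\sup_k\rho(M_f(k))<1$ of Gracy et al. (2023).

We use the following terms.

- The virus is *eradicated exponentially* if there are $C,\mu>0$ such that $\|z(t)\|\le Ce^{-\mu(t-t_0)}\|z(t_0)\|$ for all $t\ge t_0$ and all solutions in $\mathcal D$.
- The virus *persists* if there is $c>0$ such that $\liminf_{t\to\infty}\min_ix_i(t)\ge c$ whenever $z(0)\gg0$ and the other viruses are absent.
- A schedule is *simple* if $D$ is constant and $B(t)$ is smooth, periodic, and has zero diagonal.

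The next two lemmas give criteria for eradication and for persistence. Put $M_k=I-hD(kh)+hB(kh)$.

**Lemma 2.** Let $\Lambda$ be a constant symmetric matrix, and let $\epsilon>0$.

i) Suppose that $B(t)-D(t)\preccurlyeq-\Lambda$ for all $t$, and that
$$\int x^\top(K*x)\le\int x^\top(\Lambda-\epsilon I)x$$
for all compactly supported $x\in L^2$. Then the virus is eradicated exponentially in (1).

ii) Suppose that $\pm M_k\preccurlyeq I-h\Lambda$ for all $k$, and that
$$\sum_k\sum_{j\ge0}x_k^\top K_jx_{k-2-j}\le\sum_kx_k^\top(\Lambda-\epsilon I)x_k$$
for all finitely supported sequences. Then the virus is eradicated exponentially in (2).

*Proof:* By Lemma 1, it suffices to treat (3). Consider a solution on $[t_0,t_1]$, extend $x$ by zero outside this interval, and let $\|x\|_2$ be its $L^2$ or $\ell^2$ norm. Constants denoted by $C$ do not depend on $t_0$, $t_1$, or the solution.

For i), we have $B_ww=K*x+B_we^{W(t-t_0)}w(t_0)$ on $[t_0,t_1]$. Integrating $x^\top\dot x$ gives

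$$
\epsilon\|x\|_2^2\le\tfrac12\|x(t_0)\|^2+C\|w(t_0)\|\,\|x\|_2 .
$$

For ii), put $Y=I-h\Lambda\succcurlyeq0$. Expanding
$$(a+b)^\top(Y-M_k)(a+b)+(a-b)^\top(Y+M_k)(a-b)\ge0$$
gives $2a^\top M_kb\le a^\top Ya+b^\top Yb$. Since $x_{k+1}=M_kx_k+hB_ww_k$, it follows that

$$
\|x_{k+1}\|^2\le\tfrac12x_{k+1}^\top Yx_{k+1}+\tfrac12x_k^\top Yx_k+hx_{k+1}^\top B_ww_k .
$$

Here $B_ww_k=\sum_jK_jx_{k-1-j}+B_w(I+hW)^{k-t_0}w(t_0)$. Summing over $t_0\le k<t_1$ gives

$$
h\epsilon\|x\|_2^2\le\|x(t_0)\|^2+C\|w(t_0)\|\,\|x\|_2 .
$$

In both cases $\|x\|_2\le C\|z(t_0)\|$. Stability of the resource dynamics then gives $\|z\|_2\le C\|z(t_0)\|$.

We finish with the argument of Datko (1972). Since $J$ is bounded, the last estimate implies $\|z(t_1)\|\le C\|z(t_0)\|$. Using each point of $[t_0,t_1]$ as the initial time, we obtain
$$(t_1-t_0)\|z(t_1)\|^2\le C\|z\|_2^2\le C'\|z(t_0)\|^2.$$
Hence $\|z\|$ halves over every interval of some fixed length. $\square$

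**Lemma 3.** Let the schedule be simple. Suppose that a $C^1$ function $\xi(t)\gg0$ with the same period satisfies

$$
\dot\xi\ll(B(t)-D)\xi+K*\xi\quad\text{for all }t.\tag{4}
$$

Then the virus persists in (1), and in (2) for all sufficiently small $h$.

*Proof:* For $\mu>0$, let $\upsilon(t)=\int_0^\infty e^{(W-\mu I)\tau}C_w\xi(t-\tau)\,d\tau$. By Assumption 1, $\upsilon\gg0$. Also, $B_w\upsilon\to K*\xi$ uniformly as $\mu\to0$. For small $\mu$, the periodic function $\zeta=(\xi,\upsilon)$ therefore satisfies $\dot\zeta+\mu\zeta\le J\zeta$.

When the other viruses are absent, $F(t,a\zeta)=aJ\zeta+O(a^2)$. So there is $a_0>0$ such that, for $0<a\le a_0$, the state $a\zeta$ lies in $\mathcal D$ and

$$
F(t,a\zeta)\ge a\big(\dot\zeta+\tfrac\mu2\zeta\big).
$$

Choose such an $a$ with $z(0)\ge a\zeta(0)$. The single-virus field has a Metzler Jacobian on its box of states. Hence a solution that starts above a subsolution stays above it (Smith, 1995, Chapter 3). This gives $z(t)\ge\min\{ae^{\mu t/2},a_0\}\zeta(t)$.

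For small $h$, the map $z\mapsto z+hF(kh,z)$ preserves order on the same box. By uniform continuity of $\dot\zeta$, it maps $a\zeta(kh)$ to a point above $a(1+h\mu/4)\zeta((k+1)h)$, for every $a\le a_0$. By induction, $z(k)\ge\min\{a(1+h\mu/4)^k,a_0\}\zeta(kh)$. $\square$

## 3. Exponential eradication of a virus: Passive Infrastructure

We call the infrastructure *balanced* if $G_0=G_0^\top$. We call it *passive* if it is balanced and

$$
\operatorname{He}G(\mathrm i\omega)\preccurlyeq G_0\quad\text{for all }\omega\in\mathbb R.\tag{5}
$$

Condition (5) says that $G_0-G(s)$ is positive real. It does not involve the contacts or the healing rates of the individuals.

### 3.1 Sufficiency of passivity

For a balanced infrastructure, define the sampling margin

$$
\varepsilon_h=\max_{\zeta\in\mathbb C,\ |\zeta|=1}\lambda_{\max}\Big(\operatorname{He}\big[\zeta^{-1}G\big(\tfrac{\zeta-1}{h}\big)\big]-G_0\Big)\ge0 .
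$$

**Theorem 1.** Let the infrastructure be passive, and let $R^*<1$. Then:

i) the virus is eradicated exponentially in (1); and

ii) it is eradicated exponentially in (2) if $\varepsilon_h<(1-R^*)\underline\delta$. Moreover, $\varepsilon_h\to0$ as $h\to0$.

*Proof:* Put $\gamma=(1-R^*)\underline\delta$ and $\Lambda=G_0+\gamma I$. The symmetric matrix $D^{-1/2}(B+G_0)D^{-1/2}$ has spectral radius $R(t)$. Hence $B+G_0\preccurlyeq R^*D$, and so $B-D\preccurlyeq-\Lambda$. By Plancherel's theorem and (5), $\int x^\top(K*x)\le\int x^\top G_0x$. Lemma 2 i) now proves i).

For ii), we already have $M_k\preccurlyeq I-h\Lambda$. Thus the nonnegative symmetric matrix $M_k+hG_0$ has spectral radius at most $1-h\gamma$. It dominates the entrywise absolute value of $M_k-hG_0$. Therefore $M_k-hG_0\succcurlyeq-(1-h\gamma)I$, which is the inequality $-M_k\preccurlyeq I-h\Lambda$. Since

$$
\sum_{j\ge0}K_j\zeta^{-j-2}=\zeta^{-1}G\big(\tfrac{\zeta-1}h\big),
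$$

Parseval's theorem gives the remaining hypothesis of Lemma 2 ii), with $\epsilon=\gamma-\varepsilon_h$.

Finally, let $h\to0$ along a sequence, let $\zeta_h$ attain the maximum in $\varepsilon_h$, and put $s_h=(\zeta_h-1)/h$. Then $\operatorname{Re}s_h=-h|s_h|^2/2$. Along a subsequence, either $s_h\to\mathrm i\omega$ and $\zeta_h\to1$, or $|s_h|\to\infty$. The matrix defining $\varepsilon_h$ tends to $\operatorname{He}G(\mathrm i\omega)-G_0$ in the first case, and to $-G_0$ in the second. Both limits are negative semidefinite, by (5) and its limit as $\omega\to\infty$. $\square$

**Remark 2.** If every $K(\tau)$ is symmetric positive semidefinite, then $\operatorname{He}G(\mathrm i\omega)=\int K(\tau)\cos(\omega\tau)\,d\tau\preccurlyeq G_0$, so the infrastructure is passive. Likewise, $\varepsilon_h=0$ if every $K_j$ is symmetric positive semidefinite.

Part i) is an application of the classical passivity argument (Desoer and Vidyasagar, 1975). Unlike Theorem 2 of Gracy et al. (2023), it needs neither homogeneous rates, nor $B_w=C_w^\top$, nor symmetric flows. Unlike their Theorem 3, it puts no bound on the speed of variation. Their results, however, allow $B_w$ and $C_w$ to vary, and their Theorem 3 allows directed contacts.

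### 3.2 Necessity of passivity

**Theorem 2.** Let $n\ge4$. Each of the following cases admits a simple schedule with $R^*<1$ under which the virus persists in (1), and in (2) for all sufficiently small $h$.

i) The infrastructure is not balanced, and $D$ is any prescribed positive diagonal matrix with $\rho(D^{-1}G_0)<1$.

ii) The infrastructure is balanced but not passive, $D=\delta I$ with $\delta$ sufficiently large, and

$$
\operatorname{rank}\begin{bmatrix}B_w&C_w^\top\end{bmatrix}<n.\tag{6}
$$

The condition on $D$ in i) only says that the test can be passed at all. Condition (6) holds if $n>2q$, or if $B_w=C_w^\top$ and $n>q$. It also holds if one individual does not use the infrastructure, or if two individuals use it identically.

*Proof:* We first construct contact matrices with a prescribed action on a vector. For $u\gg0$ and $f\in\mathbb R^n$, let $E(u,f)$ have zero diagonal and off-diagonal entries

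$$
E(u,f)_{ij}=\frac{1}{(n-2)u_iu_j}\Big(u_if_i+u_jf_j-\frac{u^\top f}{n-1}\Big).
$$

This matrix is symmetric, smooth in $u$, and linear in $f$. Summing over $j\ne i$ shows that

$$
E(u,f)u=f.\tag{7}
$$

**Case i).** We construct a curve of critical snapshots whose average is supercritical. For a symmetric $B$ with zero diagonal, put

$$
Q(B)=B+G_0-D,\qquad \Phi(B,u)=B-E(u,Q(B)u).
$$

By (7), $Q(\Phi(B,u))u=0$. Hence, whenever $\Phi(B,u)$ has positive off-diagonal entries, $Q(\Phi(B,u))$ is irreducible and Metzler, with $\lambda_{\max}=0$.

*Step 1: A critical snapshot whose left and right Perron vectors differ.* Since $\lambda_{\max}(Q(0))<0$, some positive multiple $B'$ of $\mathbf 1\mathbf 1^\top-I$ has $\lambda_{\max}(Q(B'))=0$. Choose $u\gg0$ close to the right Perron vector of $Q(B')$, with $(G_0-G_0^\top)u\ne0$. Then $B_0=\Phi(B',u)$ is close to $B'$, so it has positive off-diagonal entries.

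We have $Q(B_0)^\top u=(G_0^\top-G_0)u\ne0$. The left Perron vector $v$ of $Q(B_0)$ is therefore not parallel to $u$. Relabel the individuals so that $v_1/u_1\ne v_2/u_2$, and set

$$
a=\frac{e_1}{u_1}-\frac{e_2}{u_2},\qquad b=\frac{e_3}{u_3}-\frac{e_4}{u_4},\qquad Z=ab^\top+ba^\top .
$$

Then $Z$ is symmetric with zero diagonal, $Zu=0$, and $g:=-Zv\ne0$.

*Step 2: A supercritical average.* For $\gamma>0$ and small $|\epsilon|$, let $B_\epsilon=\Phi(B_0+\epsilon\gamma Z,\,u+\epsilon g)$. Then $\lambda_{\max}(Q(B_\epsilon))=0$. Observe that

$$
Q(B_0+\epsilon\gamma Z)(u+\epsilon g)=\epsilon Q(B_0)g+\epsilon^2\gamma Zg .
$$

It follows that $B_\epsilon=B_0+\epsilon V_1+\epsilon^2V_2+O(\epsilon^3)$, where $V_2=V-\gamma E(u,Zg)$ and $V$ does not depend on $\gamma$. By (7),

$$
v^\top V_2u=v^\top Vu+\gamma\|Zv\|^2 .
$$

Fix $\gamma$ so that this number is positive. The time average of $B_{\epsilon\cos t}$ is $\hat B=B_0+\frac12\epsilon^2V_2+O(\epsilon^3)$. First-order perturbation of a simple eigenvalue gives, for small $\epsilon>0$,

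$$
\lambda_{\max}(Q(\hat B))=\frac{\epsilon^2}{2}\,\frac{v^\top V_2u}{v^\top u}+O(\epsilon^3)>0 .
$$

*Step 3: Fast variation.* Fix such an $\epsilon$. Choose $\eta\in(0,1)$ so close to one that $\lambda:=\lambda_{\max}(Q(\eta\hat B))>0$, and let $y\gg0$ be the corresponding right Perron vector. Put $B(t)=\eta B_{\epsilon\cos\nu t}$. Strict monotonicity of the Perron root gives $\lambda_{\max}(Q(B(t)))<0$ for all $t$. By periodicity, $R^*<1$.

The function $\xi(t)=y+\int_0^t(B(\tau)-\eta\hat B)y\,d\tau$ is periodic and equals $y+O(1/\nu)$. Hence

$$
(B(t)-D)\xi+K*\xi-\dot\xi=\lambda y+O(1/\nu).
$$

For large $\nu$, Lemma 3 applies.

**Case ii).** We first choose the trajectory, and then find contacts that produce it. Define

$$
\mathcal H\xi=\dot\xi+G_0\xi-K*\xi,\qquad H(s)=sI+G_0-G(s).
$$

The operator $\mathcal H$ annihilates constants and maps $ve^{\mathrm i\omega t}$ to $H(\mathrm i\omega)ve^{\mathrm i\omega t}$. Let $\mathcal U$ be the open set of $u\gg0$ for which $E(u,u)$ has positive off-diagonal entries. It contains $\mathbf 1$.

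By (6), there is a real $p\ne0$ with $C_wp=0$ and $B_w^\top p=0$. Thus $G(s)p=0$ and $p^\top G(s)=0$. Fix $u\in\mathcal U$ with $u^\top p\ne0$.

*Step 1: A periodic path in $\mathcal U$ with $\xi^\top\mathcal H\xi<0$ at every instant.* Since (5) fails, there are $\omega\ne0$, $v\in\mathbb C^n$, and $\sigma>0$ with

$$
\operatorname{Re}\,v^*H(\mathrm i\omega)v=v^*\big(G_0-\operatorname{He}G(\mathrm i\omega)\big)v=-2\sigma .
$$

Adding $cp$ to $v$, with $c\in\mathbb C$, leaves this number unchanged and adds $\mathrm i\omega c\,u^\top p$ to $u^\top H(\mathrm i\omega)v$. We may therefore assume that $u^\top H(\mathrm i\omega)v=0$.

Put $\xi_1=\operatorname{Re}(ve^{\mathrm i\omega t})$. Then $u^\top\mathcal H\xi_1=0$, and $\xi_1^\top\mathcal H\xi_1$ has mean $-\sigma$. Consequently, there is a smooth scalar function $\phi$ of the same period with

$$
(u^\top p)\,\dot\phi=-\sigma-\xi_1^\top\mathcal H\xi_1 .
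$$

Let $\xi=u+\epsilon\xi_1+\epsilon^2\phi p$. Since $\mathcal H(\phi p)=\dot\phi p$, we obtain

$$
\xi^\top\mathcal H\xi=-\sigma\epsilon^2+O(\epsilon^3)
$$

uniformly in $t$. Fix $\epsilon>0$ so small that this expression is always negative and $\xi(t)\in\mathcal U$. Then fix $\mu>0$ so small that $y=\mathcal H\xi+\mu\xi$ satisfies $\xi^\top y<0$ for all $t$.

*Step 2: The contacts.* Put $P(t)=E(\xi,\xi)$ and

$$
B(t)=\delta P(t)+E(\xi,\,y-G_0\xi).
$$

For large $\delta$ this matrix is nonnegative, so the schedule is simple. By (7),

$$
(B-\delta I)\xi+K*\xi=y-G_0\xi+K*\xi=\dot\xi+\mu\xi .
$$

Thus (4) holds, and Lemma 3 gives persistence.

*Step 3: Every snapshot is subcritical.* Write $B+G_0-\delta I=Y-\delta(I-P)$, where $Y=G_0+E(\xi,y-G_0\xi)$. The matrix $Y$ is symmetric, does not depend on $\delta$, and satisfies $\xi^\top Y\xi=\xi^\top y<0$.

The matrix $P$ is symmetric, nonnegative, and irreducible, with $P\xi=\xi$. Hence $I-P\succcurlyeq0$, with kernel spanned by $\xi$.

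Consider the pairs $(t,a)$ with $t$ in one period, $\|a\|=1$, and $a^\top Y(t)a\ge0$. On this compact set, $a^\top(I-P(t))a$ is positive, and so it is bounded away from zero. For large $\delta$, the matrix $Y-\delta(I-P)$ is therefore negative definite for all $t$. By Lemma 1 and periodicity, $R^*<1$. $\square$

Theorems 1 and 2 together give the characterization.

**Corollary 1.** Let $n\ge4$, and let (6) hold. The following are equivalent:

i) the infrastructure is passive;

ii) every schedule with $R^*<1$ eradicates the virus exponentially in (1);

iii) every schedule with $R^*<1$ eradicates the virus exponentially in (2) for all sufficiently small $h$.

Converses of the passivity theorem are known when the destabilizing system may be an arbitrary passive dynamical system (Colgate and Hogan, 1988; Khong and van der Schaft, 2018). They do not apply here. Our destabilizer must be a memoryless, symmetric, nonnegative contact matrix, and every constant matrix that passes the test is harmless.

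In case i), the passage from an unstable average to persistence is the standard fast-switching argument, used for SIS models by Ait Rami et al. (2014). The new point is that *every* unbalanced infrastructure produces such an average.

**Corollary 2.** Consider (1), and call the test *valid* if statement ii) of Corollary 1 holds.

i) For a given $W$, the test is valid for every $n$ and every $B_w=C_w^\top$ if and only if $A_w=A_w^\top$.

ii) For $q=1$ and $n\ge4$, the test is valid if and only if $B_w$ is a multiple of $C_w^\top$.

*Proof:* In both "if" directions, $K(\tau)$ is symmetric positive semidefinite, so Remark 2 and Theorem 1 apply.

If $A_w$ is not symmetric, take $n=q+4$ and $C_w=[\,I\ \ 0\,]$. Then $G_0$ has the nonsymmetric principal block $-W^{-1}$. If $q=1$, then $G_0$ is a positive multiple of $B_wC_w$, which is symmetric only when $B_w$ is a multiple of $C_w^\top$. In both cases Theorem 2 i) proves the converse. $\square$

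## 4. Exponential eradication of a virus: Infrastructure with Bounded Imbalance

When passivity fails, we may still ask how far below one the snapshots must stay. We say that the infrastructure has *imbalance at most* $\chi\ge1$ if $G_0\le\chi G_0^\top$. The case $\chi=1$ is that of a balanced infrastructure. Define

$$
c_\chi=\frac{\chi^{1/2}+\chi^{-1/2}}2,\qquad \theta(\chi)=\frac1{1+c_\chi}=\frac{2\sqrt\chi}{(1+\sqrt\chi)^2}.
$$

This section uses one further assumption. It covers both constant heterogeneous healing rates and time-varying homogeneous ones.

**Assumption 4.** $D(t)=\eta(t)\bar D$, where $\bar D$ is constant and $\eta$ is scalar, normalized so that $\inf_t\eta(t)=1$.

**Theorem 3.** Let $\chi\ge1$.

i) Suppose that Assumption 4 holds, the imbalance is at most $\chi$, and $R^*<\theta(\chi)$. Then the virus is eradicated exponentially in (1), and in (2) for every $h$ satisfying Assumption 3.

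ii) For every $R_0>\theta(\chi)$ there are $n$, $q$, an infrastructure with $B_w=C_w^\top$ and imbalance at most $\chi$, and a simple schedule with $D=\delta I$ and $R^*<R_0$, such that the virus persists in (1), and in (2) for all sufficiently small $h$.

*Proof of i):* Since $B$ and $G_0$ are nonnegative, $\rho(D^{-1}B)\le R^*$ and $\rho(D^{-1}G_0)\le R^*$.

Put $\Lambda=(1-R^*)\bar D$. The first bound gives $B-D\preccurlyeq-\Lambda$, and hence $M_k\preccurlyeq I-h\Lambda$. Since $M_k\ge0$ and $\Lambda$ is diagonal, taking entrywise absolute values of test vectors also gives $-M_k\preccurlyeq I-h\Lambda$.

Put $A=\bar D^{-1/2}G_0\bar D^{-1/2}$. The second bound and $\inf\eta=1$ give $\rho(A)\le R^*$. Let $A^\circ_{ij}=\sqrt{A_{ij}A_{ji}}$. The imbalance condition gives $\operatorname{He}A\le c_\chi A^\circ$.

We also have $\rho(A^\circ)\le\rho(A)$, an inequality of Schwenk (1986). To see it, take $\lambda>\rho(A)$ and $a,b\gg0$ with $Aa\le\lambda a$ and $A^\top b\le\lambda b$. Cauchy–Schwarz gives $\sum_jA^\circ_{ij}\sqrt{a_jb_j}\le\lambda\sqrt{a_ib_i}$, so $\rho(A^\circ)\le\lambda$. Consequently,

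$$
y^\top G_0y\le c_\chi R^*\,y^\top\bar Dy\quad\text{for all }y\in\mathbb R^n .
$$

Given $x\in L^2$, let $y_i=\|x_i\|_2$. Young's inequality, applied to each entry of $K\ge0$, yields

$$
\int x^\top(K*x)\le y^\top G_0y\le c_\chi R^*\int x^\top\bar Dx .
$$

The same estimate holds for the discrete kernel. Since $c_\chi R^*<1-R^*$, Lemma 2 applies. $\square$

*Proof of ii):* The population will consist of many groups that meet in turn. The infrastructure will deliver contamination to each group just as it meets. A snapshot ignores this timing and sees the contamination spread over all groups.

*Step 1: One group.* Let $a=\sqrt\chi/2$ and $b=1/(2\sqrt\chi)$, so that $a+b=c_\chi$. Index the members of a group by the half-integers $i$ with $|i|<L$. Define matrices $T$ and $S$ by

$$
(Tf)_i=af_{i-1}+bf_{i+1},\qquad(Sf)_i=f_{-i},
$$

where terms outside the index set are omitted. Both matrices have zero diagonal, $S$ is symmetric, $S\mathbf 1=\mathbf 1$, and $T\le\chi T^\top$. A diagonal similarity makes $T$ symmetric with nonzero entries $\sqrt{ab}=1/2$, so $\rho(T)\le1$.

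For small $\vartheta>0$, put $\phi=\frac12\arcsin((a-b)\sin\vartheta)$, and let $f_i=\cos(\vartheta i-\phi)$ for all half-integers $i$. The addition formulas give

$$
af_{i-1}+bf_{i+1}+f_{-i}=(c_\chi\cos\vartheta+\cos2\phi)f_i .
$$

Let $\tilde f_i=f_i$ if $|\vartheta i-\phi|<\pi/2$, and $\tilde f_i=0$ otherwise. Take $L$ so large that the index set contains the support of $\tilde f$. If $i$ is in this support and $j\in\{i-1,i+1,-i\}$, then $|\vartheta j-\phi|<3\pi/2$, so $\tilde f_j\ge f_j$. Hence

$$
(S+T)\tilde f\ge(c_\chi\cos\vartheta+\cos2\phi)\tilde f .
$$

The factor tends to $1/\theta(\chi)$ as $\vartheta\to0$. We can thus fix $L$ with $\lambda:=\rho(S+T)>1/R_0$. Let $v\gg0$ be the right Perron vector of the irreducible matrix $S+T$. Choose $\beta>0$ and $\gamma>1$ with $\beta\lambda>1$ and $\beta\gamma<R_0$.

*Step 2: The snapshots.* Take $N$ groups, and put $\Gamma=N^{-1}\mathbf 1\mathbf 1^\top\otimes T$. Choose $y\gg0$ with $Ty\ll\gamma y$. Then choose a large multiple $y'$ of $\mathbf 1$ with $Sy'+Ty\ll\gamma y'$.

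Let $u^{(j)}$ be the vector that equals $y'$ on group $j$ and $y$ on the other groups. Its average over the groups tends to $y$ as $N\to\infty$. We can therefore fix $N\ge2$ with

$$
(e_je_j^\top\otimes S+\Gamma)u^{(j)}\le\gamma u^{(j)}\quad\text{for all }j\in[N].\tag{8}
$$

Let $\psi:\mathbb R\to[0,1]$ be smooth and $N$-periodic, equal to one on $[1/4,3/4]$ and to zero on $[1,N]$. With $\delta$ still to be chosen, set

$$
B(t)=\delta\beta\operatorname{diag}\big(\psi(t-1),\dots,\psi(t-N)\big)\otimes S .
$$

At most one group meets at any time. Step 4 will give $G_0=\delta(\beta\Gamma+\Delta)$, where $\Delta\ge0$ is diagonal and arbitrarily small. This gain has imbalance at most $\chi$, and (8) gives $R^*\le\beta\gamma+\|\Delta\|<R_0$.

*Step 3: The transit times.* Given probability laws $\mu_{jl}$ on $[0,\infty)$, define an operator on $N$-periodic functions by

$$
(\mathcal L\xi)_j(t)=\beta\psi(t-j)S\xi_j(t)+\frac\beta N\sum_{l=1}^NT\int\xi_l(t-\tau)\,\mu_{jl}(d\tau),
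$$

where subscripts refer to groups. Take a smooth, nonzero, $N$-periodic $\varphi\ge0$ with $\psi\varphi=\varphi$. Put $\xi^0_j(t)=\varphi(t-j)v$.

Choose $\epsilon\in(0,1)$ with $(1-\epsilon)\beta\lambda\ge1$. Let $\mu_{jl}$ give weight $1-\epsilon$ to the point $N+j-l$, and weight $\epsilon$ to the exponential law of mean one.

Since $\xi^0_l(t-N-j+l)=\xi^0_j(t)$, the contact term and the point masses together contribute at least $(1-\epsilon)\beta\lambda\xi_j^0\ge\xi_j^0$. The exponential parts contribute a strictly positive vector at all times, because $Tv\gg0$. Hence $\mathcal L\xi^0\gg\xi^0$. By continuity and periodicity, the gap is uniform.

Add a small positive constant to $\xi^0$, obtaining $\xi\gg0$ with $\mathcal L\xi\gg\xi$. Next replace each point mass by an Erlang law (the law of a sum of independent exponential variables of equal rate) with the same mean and small variance. Since $\xi$ is Lipschitz, the strict inequality survives. Finally, fix $\delta$ so large that

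$$
\dot\xi\ll\delta(\mathcal L\xi-\xi).\tag{9}
$$

*Step 4: The infrastructure.* The transport part of $\delta\mathcal L$ is a finite sum of terms. Each carries contamination from an individual $i'$ to an individual $i\ne i'$, with a transfer function $g\,(\alpha/(s+\alpha))^d$, where $g,\alpha>0$ and $d\ge1$. We realize each term by its own chain of resources $0,1,\dots,d$:

- Resource $0$ has total loss rate $\alpha_0$, and the others have total loss rate $\alpha$.
- At each resource but the last, half of the loss is flow to the next resource. All other loss is healing.
- Individual $i'$ is attached to resource $0$ with weight $c_0$, and individual $i$ to resource $d$ with weight $c_1$. The same weights enter $B_w$ and $C_w^\top$, and $c_0c_1=2^d\alpha g$.

Assumption 1 holds. The chain contributes to exactly three entries of $G(s)$:

$$
(i,i'):\ g\,\frac{\alpha_0}{s+\alpha_0}\Big(\frac{\alpha}{s+\alpha}\Big)^d,\qquad
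(i',i'):\ \frac{c_0^2}{s+\alpha_0},\qquad
(i,i):\ \frac{c_1^2}{s+\alpha}.
$$

Choose $c_1$ small, and then $\alpha_0$ large. Then $G_0=\delta(\beta\Gamma+\Delta)$, with $\Delta$ as required in Step 2. The factor $\alpha_0/(s+\alpha_0)$ adds a delay of mean $1/\alpha_0$, which preserves (9) for large $\alpha_0$. The diagonal kernels are nonnegative. Hence (4) holds, and Lemma 3 completes the proof. $\square$

Since $\theta(1)=1/2$, the timing of transport can halve the safe threshold even when every pair of individuals exchanges equal total contamination. Moreover, $\theta(\chi)\to0$ as $\chi\to\infty$. Thus homogeneous rates, symmetric contacts, and $B_w=C_w^\top$ do not by themselves guarantee any positive threshold for $R^*$.

## 5. Numerical Analysis

All values in this section are computed exactly.

**Example 1: A one-way pipe.** Let $n=3$, $q=2$, $h=0.001$, $D=3I$, $D_w=I$, and

$$
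A_w=\begin{bmatrix}-99&0\\99&0\end{bmatrix},\qquad C_w=B_w^\top=\begin{bmatrix}10&0&0\\0&1&0\end{bmatrix}.
$$

At even steps the only contact is $\{2,3\}$, and at odd steps it is $\{1,3\}$. Each has infection rate $2$. We find

$$
G_0=\begin{bmatrix}1&0&0\\9.9&1&0\\0&0&0\end{bmatrix},
$$

and $R=(1+\sqrt{17})/6<1$ at both steps. With two identical viruses and $w_{\max}=11$, all listed hypotheses of Theorem 2 of Gracy et al. (2023) hold. However, for $v=(101,540,210,10,1450)^\top$,

$$
M_f(1)M_f(0)v-v=h\,(14,80,22,20,160)^\top+h^2(1609,-670,-1756,-3030,1160)^\top\gg0 .
$$

Hence $\rho(M_f(1)M_f(0))>1$, and the healthy state is unstable. Adding the hypothesis $A_w=A_w^\top$ restores that theorem.

**Example 2: One-way treatment lines.** Suppose that community $\ell$ has a usage profile $b_\ell\ge0$. It discharges into the first tank of its own one-way chain and draws from the last tank, in both cases proportionally to $b_\ell$. Communities may overlap.

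Then $K(\tau)$ and $K_j$ are nonnegative combinations of the matrices $b_\ell b_\ell^\top$. By Remark 2 and Theorem 1, $R^*<1$ implies exponential eradication in (1), and in (2) for every $h$ satisfying Assumption 3. For chains with at least two tanks, neither $A_w=A_w^\top$ nor $B_w=C_w^\top$ holds.

**Example 3: A circular line.** Four resources form a directed cycle with flow rate $\alpha$, and each heals at rate $d$. Two individuals are attached to resource 1 and two to resource 3, with unit weights and $B_w=C_w^\top$. The infrastructure is balanced, and (6) holds.

Put $p=\alpha+d$. The kernel between the two attachment points has eigenvectors $(1,1)^\top$ and $(1,-1)^\top$, with eigenvalues $e^{-p\tau}\cosh\alpha\tau$ and $e^{-p\tau}\cos\alpha\tau$. The first is positive, so it satisfies (5). For the second, (5) reads

$$
\frac{p\,(p^2+\alpha^2+\omega^2)}{(p^2+\alpha^2+\omega^2)^2-4\alpha^2\omega^2}\le\frac{p}{p^2+\alpha^2}\quad\text{for all }\omega,
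$$

which is equivalent to $p^2\ge3\alpha^2$. By Corollary 1, the snapshot test is valid in (1) if and only if

$$
d\ge(\sqrt3-1)\,\alpha .
$$

For smaller $d$, the condition $R^*<1/2$ still guarantees eradication under Assumption 4.

## 6. Conclusion

We studied when subcritical snapshots guarantee eradication in the SIWS model with undirected time-varying contacts and a fixed infrastructure. Passivity of the infrastructure is sufficient. It is also necessary when $n\ge4$ and the rank condition (6) holds. For imbalance at most $\chi$, and healing rates that are constant or vary by a common factor, the optimal threshold is $2\sqrt\chi/(1+\sqrt\chi)^2$.

We have not determined the exact condition for balanced infrastructures when (6) fails or when the healing rates are prescribed. The exact condition for a fixed sampling period also remains open.
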